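\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\s}{\bm{s}}
\newcommand{\x}{\bm{x}}

\begin{document}

\title{Almost-everywhere convergence with pulsed clause weights in an analog satisfiability solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ercsey-Ravasz and Toroczkai \cite{ERT} mapped Boolean satisfiability ($k$-SAT) to the gradient flow of a weighted sum of squared clause polynomials. They argued from heuristics and simulations that it solves satisfiable formulae in polynomial continuous time, using exponentially large energy. Here we prove statements of this kind for the same energy and the same gradient flow, with different laws for the clause weights. We show that one bounded weight schedule leads almost every initial condition to a solution, for every satisfiable formula. If any two of the $M$ clauses share at most one variable, an explicit train of pulses of height at most $e^t$, generated from a typical seed, solves every satisfiable instance from all but a fraction $p$ of the initial conditions by time $O(M\log M)+\ln\ln(2/p)$, at fixed $k$. Any formula can be given this form by adding at most $kM$ variables and clauses, with a bijection between solution clusters. On satisfiable formulae of this form the original weight law also succeeds almost surely, once an arbitrarily small leak and noise are added to it. The time bound relies on exponentially growing weights and does not give an efficient digital algorithm.
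\end{abstract}

\newpage
Boolean satisfiability asks for values of $N$ Boolean variables that make $M$ clauses true at once. In $k$-SAT each clause is a disjunction of at most $k$ literals (variables or their negations), and for $k\ge3$ the problem is NP-complete \cite{Cook}. Two solutions belong to the same \emph{cluster} if a chain of solutions joins them, one variable changing at each step. We assume that $k,M\ge2$, that no variable occurs twice in a clause, and that every variable occurs somewhere, so that $N\le kM$.

Analog solvers replace the variables by continuous spins \cite{Gu} and attach time-dependent weights to the clauses \cite{NY}. In the solver of Ercsey-Ravasz and Toroczkai \cite{ERT} the spins $\s$ lie in $\HH_N=[-1,1]^N$. Define the \emph{deficit} of a literal $\ell$ by $y_\ell=(1-s_i)/2$ if $\ell=x_i$ and $y_\ell=(1+s_i)/2$ if $\ell=\overline{x}_i$. It vanishes when the literal is true. Clause $C_m$ is represented by $K_m=\prod_{\ell\in C_m}y_\ell$, and the equations are
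\begin{align}
\frac{d\s}{dt}&=-\nabla_s V,\qquad V=\sum_{m=1}^M a_mK_m(\s)^2, \label{spin}\\
\frac{da_m}{dt}&=a_mK_m(\s),\qquad a_m(0)>0. \label{orig}
\end{align}
Let $\ZZ\subset\HH_N$ be the set where all the $K_m$ vanish. Its connected components correspond to the solution clusters. Ref.~\cite{ERT} shows that the part of a solution's orthant with $|\s|^2\ge N-1+(k-1)^2/(k+1)^2$ is attracted to $\ZZ$. Its global claim, that almost every trajectory finds a solution, is supported by a sketch and by simulations. Its search time, about $N^{1.66}$ for hard random 3-SAT, is a numerical fit, extrapolated to $N^{2.66}\ln N$ for all but a bounded number of formulae.

We know of no later proof of global convergence for (\ref{spin}), under any law for the weights. Trajectories collapsing onto $\s=\bm0$ have been seen for overconstrained formulae \cite{MaxSAT} and in circuit simulations \cite{SPICE}. Bearden et al.\ \cite{DMM} support a different flow by simulations and field-theoretic arguments. Karalias et al.\ \cite{KPKJ} prove that projected gradient descent on a multilinear energy converges from certified initial conditions. Polynomial differential equations can simulate any algorithm \cite{BGP}, but they are built for that purpose and start from a prepared state.

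Here we keep (\ref{spin}) unchanged and show that global convergence can be proved after replacing (\ref{orig}). By \emph{weights} we mean non-negative, locally bounded, piecewise continuous functions $a_m(t)$. Our explicit choice uses a \emph{seed} $\bm\xi\in[0,1)^M$ and two integers $J,Q$ that depend only on $k$ and $M$ (see Methods). Let $d_{m,0},d_{m,1},\dots$ be the base-$Q$ digits of $\xi_m$. Put $v=(u-1)/2^{J+1}$ and $d=d_{m,\lfloor v\rfloor}$, and set
\begin{equation}
\frac{du}{dt}=u,\quad u(0)=1,\qquad
a_m=\begin{cases}u\,2^{-d}\sin^2(\pi v)&\text{if } d<2J,\\ 0&\text{otherwise.}\end{cases}\label{drive}
\end{equation}
For each seed, (\ref{spin}) and (\ref{drive}) form a deterministic, autonomous, continuously differentiable system. The weights obey $a_m\le e^t$, as do those of (\ref{orig}) with $a_m(0)=1$. They receive no information about the spins or the contents of the clauses.

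A formula is called \emph{linear} \cite{PSZ} if any two clauses share at most one variable. Let
\[
r=\frac1{1+\sqrt{k-1}},\qquad \UU=\{\s\in\HH_N:\ \mathrm{dist}(\s,\ZZ)<2r\},
\]
with Euclidean distance. We say that a trajectory \emph{converges to a solution} if $\s(t)$ tends to a point of $\ZZ$.

\begin{theorem}
For satisfiable formulae, equation (\ref{spin}) has the following properties.

\smallskip\noindent
\emph{(i) Capture.} The signs of any point of $\UU$ satisfy the formula, however zero spins are rounded. For any weights, the distance to $\ZZ$ does not increase within $\UU$. If $\int_0^\infty a_m\,dt=\infty$ for all $m$, a trajectory through a point of $\UU$ converges to a solution in the component of $\ZZ$ nearest to that point.

\smallskip\noindent
\emph{(ii) Convergence for every formula.} There are piecewise constant weights $a_1,a_2,\ldots$ with values in $[0,1]$ such that, for every satisfiable formula of any size, the trajectory from almost every $\s(0)$ converges to a solution.

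\smallskip\noindent
\emph{(iii) Search time.} Use the weights (\ref{drive}). There is a time $t_*=O(k^4M\log M)$, depending only on $k$ and $M$, such that for satisfiable linear formulae with $M$ clauses
\begin{equation}
p(t)\le 2\exp\!\left(-e^{\,t-t_*}\right),\qquad t\ge0, \label{tail}
\end{equation}
in both of the following senses.
\begin{itemize}
\item[(a)] For each formula and every $\s(0)$, where $p(t)$ is the measure of the seeds with $\s(t)\notin\UU$.
\item[(b)] For every seed outside a set of measure at most $2^{-M}$, and for all these formulae at once, where $p(t)$ is the volume fraction of initial conditions with $\s(t)\notin\UU$.
\end{itemize}
In both cases almost every trajectory converges to a solution.

\smallskip\noindent
\emph{(iv) Perturbation of the original law.} Let $a_m=e^{z_m}$, where
\begin{equation}
dz_m=\left(K_m(\s)-\varepsilon z_m\right)dt+\nu\,dB_m \label{noise}
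\end{equation}
and the $B_m$ are independent Brownian motions. For all $\varepsilon,\nu>0$, every satisfiable linear formula and every initial condition, the trajectory almost surely converges to a solution.
\end{theorem}

Property (i) applies to the original system (\ref{spin}--\ref{orig}) and enlarges its known domain of attraction. The domain of \cite{ERT} lies within distance $2/(k+1)$ of a vertex, whereas $\UU$ extends to distance $2r$ from the whole cluster. For $k=3$ these distances are $0.5$ and about $0.83$. With the weights of (ii), the basins of the clusters fill $\HH_N$ up to a null set. No spurious fixed point, cycle or chaotic set can then attract a positive volume of initial conditions. An exceptional set is unavoidable for a fixed schedule as soon as there are two clusters (Supplementary sect.~B).

Every formula can be made linear, with at most $(k+1)M$ clauses and the same clusters (Methods). At fixed $k$ and constraint density $M/N$, property (iii) therefore gives a mapping of $k$-SAT under which the time needed to solve from all but a fraction $p$ of the initial conditions is
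\begin{equation}
t(p,N)\le O(N\log N)+\ln\ln(2/p)
\end{equation}
for \emph{every} satisfiable formula, frozen or not. For unsatisfiable formulae the same bound holds for the first visit to an orthant that satisfies the largest possible number of clauses (Supplementary sect.~H). Some hypothesis such as linearity is needed in (iii)(a) and (iv). For $(x_1\vee x_2)\wedge(\overline x_1\vee\overline x_2)$, the line $s_1=s_2$ is invariant under all weights and misses $\ZZ$. Symmetry traps of this kind, and their removal by transforming the formula, are discussed in \cite{KPKJ}.

Equation (\ref{noise}) reduces to (\ref{orig}) at $\varepsilon=\nu=0$. Thus (iv) says that on linear formulae an arbitrarily small change in the coefficients of the original weight law suffices, with no noise on the spins. Decaying weights \cite{ZN} and noise \cite{Sumi,Gneiting} have previously been studied numerically in such solvers.

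The proofs treat the weights as controls. Passing from controllability to almost sure arrival is standard \cite{SV,BLMZ}, and measuring progress against an unknown solution is familiar from random-walk algorithms \cite{Pap,Sch}. The work lies in proving controllability. A weight cannot select a literal: a clause acting alone lowers all its squared deficits equally, and so is satisfied by the literal that was already ahead. We get around this with an elementary observation. If the leading literal of every clause is false in a solution, then the complement of that solution is also a solution, and we may aim at it instead. In addition, a nearly satisfied clause with a large weight holds its leading literal in place while hardly moving the others. For linear formulae these two facts yield a route from any point of $\HH_N$ into $\UU$ in $O(k^2M)$ pulses (Supplementary sects.~F, G).

As in \cite{ERT}, short continuous time is paid for in energy. Our bound on $V$ at time $t_*$ is $Me^{t_*}$, which exceeds the cost of exhaustive search, and the pulses in (\ref{drive}) follow one another exponentially fast. The constants are large and have not been optimized. The schedule in (ii) is not explicit, and we give no rate for it. For the unperturbed law (\ref{orig}) we prove only (i).

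\subsection*{Methods}

The constants in (\ref{drive}) are defined by
\[
L=2^{12}k^2M,\qquad J=13k^2L,\qquad Q=2JM.
\]
To make a formula linear, repeat the following substitution while possible. Take a clause $C$ that shares at least two variables with another clause, and a literal $\ell\in C$ on one of these variables. Replace $\ell$ in $C$ by a new variable $x'$ and add the clause $\overline{x}'\vee\ell$. At most $kM$ substitutions occur, and deleting the new variables induces a bijection between solution clusters (Supplementary sect.~E).

\appendix
\section{Supplementary Information}

We prove (i) in sect.~B, (ii) in sects.~C and D, (iii) in sects.~F--H, and (iv) in sect.~I.

\paragraph{A. Deficits, covers and solution clusters.}
Since $y_{\bar\ell}=1-y_\ell$, equation (\ref{spin}) reads
\begin{align}
\frac{dy_\ell}{dt}&=-\frac12\sum_{C_m\ni\ell}a_m\frac{K_m^2}{y_\ell}+\frac12\sum_{C_m\ni\bar\ell}a_m\frac{K_m^2}{y_{\bar\ell}},\label{dy}\\
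\frac{d(y_\ell^2)}{dt}&=-\sum_{C_m\ni\ell}a_mK_m^2+y_\ell\sum_{C_m\ni\bar\ell}a_m\frac{K_m^2}{y_{\bar\ell}}.\label{dy2}
\end{align}
The quotients are polynomials, and $0\le K_m^2/y_\ell\le y_\ell$ for $\ell\in C_m$. Hence $\dot y_\ell\ge-\frac12y_\ell\sum_ma_m$. The open cube is therefore forward invariant, and by continuity so is $\HH_N$.

A \emph{cover} is a set $T$ of literals, on distinct variables, that meets every clause. The set $\ZZ$ is the union over covers of the faces $\ZZ_T=\{y_h=0\text{ for all }h\in T\}$. The vertices of such a face are solutions in one cluster, and two faces that meet have a common vertex. Conversely, the edge between two adjacent solutions lies in $\ZZ$, because each $K_m$ is affine along it. So the components of $\ZZ$ correspond to the clusters. This correspondence and the invariance of $\HH_N$ were noted in \cite{ERT}.

\paragraph{B. Domains of attraction for arbitrary weights.}
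Let $\s\in\UU$, choose a nearest face $\ZZ_T$, and put $Y=\sum_{h\in T}y_h^2$. The distance to this face is $2\sqrt Y$, so $\sqrt Y<r\le\frac12$. In particular the signs of $\s$ make all of $T$ true. Each clause contains at least one literal of $T$ and at most $k-1$ negations of such literals. By (\ref{dy2}) and the Cauchy--Schwarz inequality,
\[
\dot Y=\sum_m a_mK_m^2\Bigg(-|C_m\cap T|+\sum_{h\in T:\,\bar h\in C_m}\frac{y_h}{1-y_h}\Bigg)
\le-\Bigg(1-\frac{\sqrt{(k-1)Y}}{1-\sqrt Y}\Bigg)V .
\]
The last bracket is positive for $\sqrt Y<r$ and grows as $Y$ falls. Thus $Y$ never increases, and $\int V\,dt<\infty$.

The function $\Phi(y)=3y^2-2y^3$ is strictly increasing on $[0,1]$, and (\ref{dy}) gives $|d\Phi(y_\ell)/dt|\le3V$. Hence $\s(t)$ has a limit. If $\int a_m\,dt=\infty$, the finiteness of $\int a_mK_m^2\,dt$ forces $K_m=0$ there. The literals of zero deficit at the limit then form a cover $T'$. It contains no negation of a literal of $T$, since $y_h<\frac12$ on $T$. So $\ZZ_{T'}$ meets $\ZZ_T$, which proves (i).

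For comparison, let $T$ consist of all the literals true in a solution. In the orthant of that solution, the condition of \cite{ERT} is $\sum_Ty_h(1-y_h)\le k/(k+1)^2$. It forces each $y_h\le1/(k+1)$, and then $\sqrt Y\le\sum_Ty_h\le1/(k+1)<r$.

For a fixed schedule with divergent integrals, (i) shows that the basins of the clusters are disjoint, non-empty and open in $\HH_N$. Two or more such sets cannot cover the connected cube.

\paragraph{C. Constant weights capture a fixed fraction of initial conditions.}
In this section a formula may have unused variables or no clauses.

\begin{lemma}\label{const}
Let $f$ be satisfiable, with $N$ variables and at most $M$ clauses, and let $\mu$ be an absolutely continuous probability measure on $\HH_N$. There are constant weights for which $\s(1)\in\UU$ on a set of initial conditions of $\mu$-measure at least $(2kM)^{-N}$.
\end{lemma}

\begin{proof}
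We use induction on $N$. If there are no clauses, as is the case for $N=0$, then $\ZZ=\HH_N$. Otherwise, $\mu$-almost every $\s$ lies in the open cube and gives each clause a unique literal of least deficit, its \emph{leader}. Some leader is true in some solution. Indeed, if all leaders are false in a solution, they are all true in its complement, which is then a solution too.

There are at most $kM$ pairs $(C,h)$ with $h\in C$. We can therefore fix one such that $h$ is true in a solution and the set $G$ of interior points where $h$ leads $C$ has $\mu(G)\ge1/(kM)$. Let $f'$ be obtained by deleting the clauses that contain $h$ and removing $\bar h$ from the others. It is satisfiable, and we identify its cube with the face $y_h=0$.

Define $\pi$ from $G$ to this face by replacing $y_\ell$ with $(y_\ell^2-y_h^2)^{1/2}$ for each $\ell\in C$, leaving the other variables alone. At fixed $y_h$ this is a diffeomorphism onto an open subset of the open face. By Fubini's theorem, $\pi$ carries $\mu(\,\cdot\mid G)$ to an absolutely continuous measure. Apply the induction hypothesis to $f'$ and this measure, and give the resulting weights to the corresponding clauses of $f$. Give $C$ the weight $A$, and the other clauses containing $h$ the weight zero. Then $V=AK_C^2+V'$, where $V'$ restricts on the face to the energy of $f'$.

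Fix $\s(0)\in G$. We claim that, as $A\to\infty$, $\s(1)$ tends to the time-one point of the $f'$-trajectory from $\pi(\s(0))$. The flow of $K_C^2$ alone lowers all $y_\ell^2$, $\ell\in C$, at the rate $K_C^2$, and so tends to $\pi(\s(0))$. In the time variable $At$ our equation converges to that flow on bounded intervals. Hence there are times $t_A\to0$ with $\s(t_A)\to\pi(\s(0))$.

The $f'$-trajectory stays in the open face. On $[0,1]$ its deficits on $C\setminus\{h\}$ therefore exceed $2c$ for some $c\in(0,\frac12)$. Let $\Gamma$ bound the contribution of $V'$ to each $|\dot y_\ell|$. From $t_A$ on, while the actual deficits on $C\setminus\{h\}$ exceed $c$ and $t\le1$, we have $\dot y_h\le-\frac12Ac^{2k}y_h+\Gamma$. Consequently
\[
y_h\le\eta_A:=\max\Big\{y_h(t_A),\frac{2\Gamma}{Ac^{2k}}\Big\}\to0,\qquad
\int_{t_A}^t AK_C^2\,dt'\le\eta_A^2+2\Gamma\eta_A\to0,
\]
the second bound coming from (\ref{dy2}). The integrated effect of $C$ on any other deficit is at most $1/(2c)$ times this integral. The force of $V'$ on the other variables differs from its value on the face by $O(\eta_A)$. By Gronwall's inequality these variables stay within $o(1)$ of the $f'$-trajectory. For large $A$ the deficits thus remain above $c$ up to time one, and the claim follows.

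Since $\UU$ is open and contains the corresponding set for $f'$, Fatou's lemma shows that the lower limit of the captured measure is at least $(kM)^{-1}(2kM)^{-(N-1)}$. This is twice what is required, so a large finite $A$ suffices.
\end{proof}

\paragraph{D. One schedule for all formulae.}
List the satisfiable formulae so that each appears infinitely often. We build the schedule in stages, one for each entry $f$ of the list.

Consider the initial conditions of $f$ that the schedule built so far has not brought into $\UU$. Suppose that they have positive volume. The flow is a diffeomorphism onto its image, so it carries the uniform measure on them to an absolutely continuous measure. Take the weights that Lemma~\ref{const} provides for this measure, with $a_m=0$ for $m>M$. Divide them by $\Lambda=\max\{1,a_1,\dots,a_M\}$ and apply them for a time $\Lambda$. This reproduces the same time-one map with weights in $[0,1]$. Whether or not this step was needed, end the stage with one unit of time during which all weights equal one.

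By (i), no later stage undoes a capture. Each stage devoted to $f$ multiplies its uncaptured volume by at most $1-(2kM)^{-N}$, so this volume tends to zero. All the integrals $\int a_m\,dt$ diverge, and (i) now gives (ii).

\paragraph{E. The linear form has the same clusters.}
Consider the substitution in Methods. The variable $x'$ occurs in only two clauses, and they share no other variable. So neither a new variable nor an added clause ever takes part in a double overlap. Each substitution thus removes an original literal from an original clause, and there are at most $kM$ substitutions.

Deleting $x'$ maps solutions to solutions. Over a solution of the old formula, $x'=1$ is allowed exactly when $\ell$ is true, and $x'=0$ exactly when another literal of $C$ is true. Each fibre is therefore one solution or two adjacent ones. Two adjacent old solutions have a true literal of $C$ in common, and hence a common allowed value of $x'$. It follows that clusters correspond one to one.

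Also, deleting $x'$ never increases the number of violated clauses, and extending by $x'=\ell$ preserves it. Optimal assignments of the new formula therefore restrict to optimal assignments of the old one.

\paragraph{F. The effect of a single pulse.}
In sects.~F and G the formula is satisfiable and linear, with at most $M$ clauses and $N\le kM$ variables. A \emph{pulse} is one unit of time with constant weights, of which at most $k$ are non-zero, each of the form $2^j$ with $-J<j\le J$. Put
\[
\theta=\frac1{64k},\qquad\gamma=\frac\theta{128},\qquad b=2^k,\qquad\rho_n=b^{\,n-2L}\quad(0\le n\le L).
\]
Since $4N/\gamma\le8L\le2^{kL}$, we have $\rho_L\le\gamma/(4N)$.

Along with $\s$ we keep track of a target solution $\x$ and a set $\Sec$ of \emph{secured} clauses. A literal is \emph{good} if it is true in $\x$, and \emph{bad} otherwise. The triple $(\s,\x,\Sec)$ has \emph{level} $n$ if in every secured clause
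\begin{equation}
\text{some good literal has } y\le\rho_n,\qquad\text{and every bad literal has } y^2\ge\gamma-\rho_n^2. \label{level}
\end{equation}
A clause is \emph{ripe} if it has a good literal $g$ such that $y_\ell^2\ge y_g^2+\gamma$ for all its bad literals $\ell$.

\begin{lemma}\label{pulse}
Let $(\s,\x,\Sec)$ have level $n<L$, and let $C$ be an unsecured clause.
\begin{itemize}
\item[(a)] If $C$ is ripe, there is a pulse after which $(\s,\x,\Sec\cup\{C\})$ has level $n+1$.
\item[(b)] If $y_\ell^2\ge1/32$ for all $\ell\in C$, there is a pulse, called a nudge of $C$, after which $(\s,\x,\Sec)$ has level $n+1$.
\end{itemize}
In both cases $C$ has a set of \emph{free} literals, including all its good ones, whose squared deficits fall by a common amount. For a nudge this amount lies in $[\theta/8,\theta]$. The deficits on all other variables change by at most $\rho_{n+1}/2$; we call this change \emph{drift}.
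\end{lemma}

\begin{proof}
Write $\rho=\rho_n$. Call $\ell\in C$ \emph{pinned} if $\bar\ell$ lies in a secured clause whose other literals all have $y>b\rho/2$, and choose one such clause $D_\ell$. By (\ref{level}), $\bar\ell$ is then good and $y_{\bar\ell}\le\rho$. The remaining literals of $C$ are the free ones. As $C$ has a good literal, at most $k-1$ are pinned. By linearity $D_\ell$ shares only the variable of $\ell$ with $C$, so the $D_\ell$ are distinct.

Give each $D_\ell$ the weight $A=2\rho^{-6k}$. Give $C$ a weight $w$, a power of two in $(\theta/2,\rho^{-2k}]$ to be fixed below. All other weights are zero. This is a pulse, since $A\le2^{1+12k^2L}\le2^J$.

\emph{The clauses $D_\ell$ hold the pinned literals.} Let $\sigma(t)=\sum_\ell\int_0^tAK_{D_\ell}^2\,dt'$. By (\ref{dy2}), the squared deficit of a literal not in $C$ falls by at most $\sigma(t)$. While $\sigma\le(2k-1)\rho^2$, the literals of $D_\ell$ other than $h=\bar\ell$ therefore have $y\ge\rho$, because $b^2/4\ge2k$. The only weighted clauses containing the variable of $h$ are $C$ and $D_\ell$, so
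\[
\dot y_h\le-\kappa y_h+w/2,\qquad\kappa=\tfrac12A\rho^{2k-2}=\rho^{-4k-2}.
\]
This keeps $y_h\le\rho$, and integration gives $\kappa\int_0^ty_h\,dt'\le\rho+w/2\le\rho^{-2k}$. Using (\ref{dy2}) again,
\[
\int_0^tAK_{D_\ell}^2\,dt'\le\rho^2+w\int_0^ty_h\,dt'\le2\rho^2 .
\]
Thus $\sigma\le(2k-2)\rho^2$. By continuity, these bounds hold throughout the pulse. For a variable outside $C$, the squared deficits of both its literals fall by at most $\sigma$, so the deficits move by at most $\sqrt\sigma\le b\rho/2$. Pinned deficits stay in $[1-\rho,1]$. This proves the bound on drift.

\emph{Motion of the free literals.} Their variables occur in no weighted clause but $C$. Hence $y_\ell^2(t)=y_\ell^2(0)-\tau(t)$, where $\dot\tau=wK_C^2$. Since $(1-\rho)^{2k}\ge\frac12$,
\[
\tfrac12wP(\tau)\le\dot\tau\le wP(\tau),\qquad P(\tau)=\prod_{\ell\text{ free}}\big(y_\ell^2(0)-\tau\big).
\]
In case (a), take $w=\rho^{-2k}$ and let $g$ be a literal of least deficit in $C$. Ripeness implies that $g$ is good. While $y_g>b\rho$ we have $\dot\tau\ge b^{2k}/2>1$. As $\tau\le y_g^2(0)\le1$, the pulse ends with $y_g\le b\rho$, and the free bad literals end with $y^2\ge\gamma$.

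In case (b), choose $w$ with $\theta/2<wP(0)\le\theta$. It is in the allowed range because $32^{-k}\le P(0)\le1$. Then $\tau\le\theta$, so $P(\tau)\ge(1-32\theta)^kP(0)\ge P(0)/2$, and $\tau(1)\ge\theta/8$. In both cases every bad literal of $C$ ends with $y^2\ge\gamma$.

\emph{Secured clauses stay secured.} Let $D\in\Sec$. A bad literal of $D$ that is not in $C$ loses at most $\sigma\le(b^2-1)\rho^2$ from its squared deficit. So the second part of (\ref{level}) holds at level $n+1$.

If $D$ contains no negation of a free literal, its good literal with $y\le\rho$ either decreases or drifts, and ends with $y\le b\rho$. Suppose instead that $\bar\ell\in D$ with $\ell$ free. Since $\ell$ is not pinned, $D$ has another literal with $y\le b\rho/2$. This literal is good, because $(b\rho/2)^2<\gamma-\rho^2$. By linearity its variable is outside $C$, so it only drifts and ends with $y\le b\rho$.
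\end{proof}

\paragraph{G. Steering from an arbitrary point.}

\begin{lemma}\label{steer}
From every $\s\in\HH_N$, some sequence of fewer than $L$ pulses leads into $\UU$.
\end{lemma}

\begin{proof}
Start at level zero, with any solution $\x$ and $\Sec=\emptyset$. Over at most $L$ pulses, the total drift of any deficit is at most $\sum_{n=1}^L\rho_n/2\le\rho_L$. In a nudge, each free deficit falls by between $\theta/16$ and $\sqrt{32}\,\theta<6\theta$, and no squared deficit falls by more than $\theta$. We repeat the following round until all clauses are secured.

\emph{Step 1.} While some clause has all its deficits at least $2/3$, nudge it. Such a clause is unsecured. Afterwards the least deficit $y_*(C)$ of every clause $C$ is below $2/3$.

\emph{Step 2.} If an unsecured clause is ripe, go to Step 4. Otherwise every unsecured $C$ has a bad literal $\ell_C$ with
\begin{equation}
y_{\ell_C}^2<y_*(C)^2+\gamma, \label{unripe}
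\end{equation}
and in particular $y_{\ell_C}<3/4$. Change $\x$ by flipping every variable whose good literal has $y\ge1/4$. Each $\ell_C$ becomes good, and each secured clause keeps its good literal of small deficit. So $\x$ is still a solution. All bad literals now have $y\ge1/4$, so the level is unchanged. If an unsecured clause is now ripe, go to Step 4.

\emph{Step 3.} Otherwise (\ref{unripe}) holds for the new target too, with other literals. It gives $y_*(D)^2>1/16-\gamma$ for every unsecured $D$. Fix an unsecured clause $C$, and let $g$ be the literal $\ell_C$ that was made good in Step 2. Call a bad literal $\ell\in C$ a \emph{rival} if $y_\ell^2<y_g^2+2\gamma$. A rival satisfies $1/4\le y_\ell<3/4$ and $y_\ell^2>y_g^2-\gamma$.

First, for each rival $\ell$ whose negation lies in no unsecured clause, flip its variable in $\x$, making $\ell$ good. Since $y_{\bar\ell}>1/4$, this preserves (\ref{level}), and $\x$ remains a solution.

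Then, for each remaining rival $\ell$, nudge an unsecured clause containing $\bar\ell$. There are at most $k-1$ such nudges, and all are permitted because $1/16-\gamma-k\theta>1/32$. The literal $\bar\ell$ is good, hence free, so $y_\ell$ rises by at least $\theta/16$. By linearity the other variables of $C$ only drift.

In total, each remaining rival gains at least $\frac12(\theta/16-\rho_L)\ge3\gamma$ in squared deficit. The other squared deficits in $C$ change by at most $2\rho_L\le\gamma/2$. All bad literals of $C$ now have $y_\ell^2\ge y_g^2+\gamma$, so $C$ is ripe.

\emph{Step 4.} Secure a ripe unsecured clause by Lemma~\ref{pulse}(a).

It remains to count the pulses. There are at most $M$ rounds, so Steps 3 and 4 use at most $kM$ pulses. For Step 1 we use $R=|\s|^2\in[0,N]$, a function also used in \cite{ERT}. Each variable contributes $(2y-1)^2$ to $R$, so all the drift together changes $R$ by at most $4N\rho_L\le1$. Apart from drift, a nudge in Step 3 raises $R$ by at most $24k\theta<1$, and Step 4 raises it by at most $k$. A nudge in Step 1 lowers $R$ by at least $\theta/16$, since its free deficits stay above $5/8$, where $(2y-1)^2$ has slope at least one.

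As long as at most $L$ pulses have been used, the number $n_1$ of them in Step 1 thus satisfies
\[
n_1\theta/16\le N+1+(2k-1)M\le3kM .
\]
The total is then at most $3072k^2M+kM<L$. Hence level $L$ is never reached, and the procedure ends with all clauses secured. The good literals with $y\le\rho_L$ now form a cover $T$ with $\sum_Ty_h^2\le N\rho_L^2<r^2$, so $\s\in\UU$.
\end{proof}

\paragraph{H. Continuous-time complexity.}
During the interval $n\le v\le n+1$, the weights (\ref{drive}) equal the constants $2^{J-d_{m,n}}$, or zero if $d_{m,n}\ge2J$, multiplied by the common factor $u\,2^{-J}\sin^2(\pi v)$. This factor has time integral one. The interval therefore acts exactly like one unit of time with these constant weights.

For a uniform seed the digits are independent. Each weight is zero with probability $1-1/M$, and takes each non-zero value with probability $1/Q$. Any given pulse, including the zero pulse, thus occurs with probability at least $Q^{-k}(1-1/M)^M\ge1/(4Q^k)$.

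Group the intervals into blocks of $L$. The point $\s$ at the start of a block depends only on earlier digits. By Lemma~\ref{steer}, padded with zero pulses, the block ends in $\UU$ with conditional probability at least $q=(4Q^k)^{-L}$. By (i), the probability of being outside $\UU$ at any given time after $n$ blocks is at most $e^{-qn}$. The number of blocks completed by time $t$ satisfies
\[
qn\ge\zeta-\tfrac12,\qquad\text{where}\quad\zeta=\frac{qe^t}{2^{J+1}L}.
\]
So $p(t)\le2e^{-\zeta}$ in the sense of (a).

For (b), let $p_f(n;\bm\xi)$ be the volume fraction of initial conditions of the formula $f$ that are outside $\UU$ after $n$ blocks. There are at most $F=(2kM+1)^{kM}$ formulae to consider. By Fubini's theorem,
\[
\int\sum_f\sum_{n\ge0}e^{qn/2}p_f(n;\bm\xi)\,d\bm\xi\le F\sum_{n\ge0}e^{-qn/2}\le\frac{4F}q .
\]
By Markov's inequality the double sum is at most $W=2^{M+2}F/q$ outside a set of seeds of measure at most $2^{-M}$. For the other seeds, $p(t)\le2We^{-\zeta/2}$ for all $f$ and $t$. With $\beta=1/\log_2(2W)\le1$, it follows that $p(t)\le p(t)^\beta\le2e^{-\beta\zeta/2}$. Both bounds imply (\ref{tail}) with
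\[
t_*=\ln\frac{2^{J+2}L}{\beta q}=O(J+kL\log Q)=O(k^4M\log M).
\]
For almost every seed, each $\xi_m$ has infinitely many zero digits, so $\int a_m\,dt=\infty$. Property (i) then turns capture into convergence, which completes (iii).

For an unsatisfiable linear formula, apply Lemma~\ref{steer} to a largest satisfiable set of clauses, giving the others weight zero. Each block then ends in an optimal orthant with conditional probability at least $q$. The same computation gives (\ref{tail}) for the event that no optimal orthant has been visited by time $t$.

\paragraph{I. The original law with leak and noise.}
In the variables $\s$ and $\bm z-\nu\bm B$, equations (\ref{spin}) and (\ref{noise}) are ordinary differential equations. Their solution on $[0,L]$ depends continuously on the initial state and on the path $\bm B$ in the uniform norm.

Fix an initial state $(\s,\bm z)$. Lemma~\ref{steer} gives weights on $[0,L]$ with $\s(L)\in\UU$. By Gronwall's inequality, $\s(L)$ is continuous in the weights for the $L^1$ norm. As $\UU$ is open, we may take the weights smooth and positive, with $a_m(0)=e^{z_m}$. They solve (\ref{noise}) for the continuous path
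\[
B_m(t)=\frac1\nu\Big[\ln\frac{a_m(t)}{a_m(0)}-\int_0^t(K_m-\varepsilon\ln a_m)\,dt'\Big].
\]
Every uniform neighbourhood of this path has positive Wiener measure. The probability of $\s(L)\in\UU$ is therefore bounded away from zero near each initial state, and hence on each compact set of initial states.

Let $\bm X$ be the Ornstein--Uhlenbeck process $d\bm X=-\varepsilon\bm X\,dt+\nu\,d\bm B$ with $\bm X(0)=\bm z(0)$. Since $0\le K_m\le1$, we have $0\le z_m-X_m\le1/\varepsilon$. Almost surely, $\bm X(nL)$ lies in the unit ball for infinitely many integers $n$. At those times $(\s,\bm z)$ lies in one fixed compact set. The Markov property and the conditional Borel--Cantelli lemma show that $\UU$ is entered almost surely. Finally, the ergodicity of $\bm X$ gives $\int a_m\,dt\ge\int e^{X_m}dt=\infty$ almost surely, and (i) yields (iv).

\begin{thebibliography}{99}
\bibitem{ERT} M. Ercsey-Ravasz and Z. Toroczkai, Optimization hardness as transient chaos in an analog approach to constraint satisfaction. \emph{Nature Physics} \textbf{7}, 966 (2011); arXiv:1208.0526.
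\bibitem{Cook} S. A. Cook, The complexity of theorem-proving procedures. \emph{Proc.\ 3rd STOC}, 151 (1971).
\bibitem{Gu} J. Gu, Q. Gu and D. Du, On optimizing the satisfiability (SAT) problem. \emph{J. Comput.\ Sci.\ Technol.} \textbf{14}, 1 (1999).
\bibitem{NY} M. Nagamatu and T. Yanaru, On the stability of Lagrange programming neural networks for satisfiability problems of propositional calculus. \emph{Neurocomputing} \textbf{13}, 119 (1996).
\bibitem{MaxSAT} B. Moln\'ar, F. Moln\'ar, M. Varga, Z. Toroczkai and M. Ercsey-Ravasz, A continuous-time MaxSAT solver with high analog performance. \emph{Nature Commun.} \textbf{9}, 4864 (2018).
\bibitem{SPICE} Y. V. Pershin and D. C. Nguyen, Accurate modeling of continuous-time SAT solvers in SPICE. arXiv:2412.14690 (2024).
\bibitem{DMM} S. R. B. Bearden, Y. R. Pei and M. Di Ventra, Efficient solution of Boolean satisfiability problems with digital memcomputing. \emph{Sci.\ Rep.} \textbf{10}, 19741 (2020).
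\bibitem{KPKJ} N. Karalias, S. Peltonen, N. Kostin and S. Jegelka, On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804 (2026).
\bibitem{BGP} O. Bournez, D. S. Gra\c{c}a and A. Pouly, Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. \emph{J. ACM} \textbf{64}, 38 (2017).
\bibitem{PSZ} S. Porschen, E. Speckenmeyer and X. Zhao, Linear CNF formulas and satisfiability. \emph{Discrete Appl.\ Math.} \textbf{157}, 1046 (2009).
\bibitem{ZN} K. Zhang and M. Nagamatu, Using attenuation coefficient generating function in parallel execution of neural networks for solving SAT. \emph{J. Adv.\ Comput.\ Intell.\ Intell.\ Inform.} \textbf{9}, 121 (2005).
\bibitem{Sumi} R. Sumi, B. Moln\'ar and M. Ercsey-Ravasz, Robust optimization with transiently chaotic dynamical systems. \emph{EPL} \textbf{106}, 40002 (2014).
\bibitem{Gneiting} C. Gneiting, F. Khoyratee, E. Rinaldi, K. Jain, R. Khincha and F. Nori, Noise resilience of deterministic analog combinatorial optimization solvers. arXiv:2506.12914 (2025).
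\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc.\ Sixth Berkeley Symp.} \textbf{3}, 333 (1972).
\bibitem{BLMZ} M. Bena\"im, S. Le Borgne, F. Malrieu and P.-A. Zitt, Qualitative properties of certain piecewise deterministic Markov processes. \emph{Ann.\ Inst.\ H. Poincar\'e Probab.\ Statist.} \textbf{51}, 1040 (2015).
\bibitem{Pap} C. H. Papadimitriou, On selecting a satisfying truth assignment. \emph{Proc.\ 32nd FOCS}, 163 (1991).
\bibitem{Sch} U. Sch\"oning, A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. \emph{Proc.\ 40th FOCS}, 410 (1999).
\end{thebibliography}

\end{document}
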